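# Order Isomorphisms of Local Lipschitz-constant Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X$ and $Y$ be real Banach spaces of dimension at least two. It is proved that every order isomorphism between the sets of local Lipschitz-constant functions of nonexpansive functions on $X$ and on $Y$ is composition with an affine similarity. The pointwise order on this set therefore determines the space up to linear isometry. When all locally Lipschitz functions on connected open subsets are admitted, the order isomorphisms are exactly the maps $\mathrm{Lip}_f\mapsto c\,\mathrm{Lip}_{f\circ H}$, where $c>0$ and $H$ is a 'length-conformal' homeomorphism. Between Euclidean domains of dimension at least two, such homeomorphisms approximate every $C^1$ diffeomorphism uniformly.

**AMS (2020) subject classification:** Primary 49J52. Secondary 26A16, 46B04, 46E05.

**Key words:** Lipschitz function, local Lipschitz-constant function, order isomorphism, isometry, length metric.

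## 1 Introduction

Unless otherwise stated, $X$ and $Y$ are real Banach spaces of dimension at least two, and $A\subset X$, $D\subset Y$ are domains, that is, nonempty connected open sets. Let $\mathcal L(A)$ be the set of local Lipschitz-constant functions $\mathrm{Lip}_f$ of locally Lipschitz functions $f:A\to\mathbb R$. Let $\mathcal L_1(X):=\{k\in\mathcal L(X):k\le1\}$ be the part of $\mathcal L(X)$ coming from nonexpansive functions.

Borwein, Vanderwerff and Wang [3] showed that $\mathcal L(X)$ contains every nonnegative topologically robust usc function, and that all its members are robust usc. Neither of these two enclosing classes changes when $X$ is equivalently renormed. This suggests the following question.

> How much of the geometry of $X$ can be recovered from the pointwise order on its local Lipschitz-constant functions?

We give three answers. First, every order isomorphism of $\mathcal L_1(X)$ onto $\mathcal L_1(Y)$ is composition with an affine similarity (Theorem 6.3), so the order alone determines the space isometrically. No separability or smoothness is assumed. Second, we find all order isomorphisms of $\mathcal L(A)$ onto $\mathcal L(D)$ (Theorem 6.2). They still detect the norm of a finite dimensional space. Third, they are far more numerous than conformal maps: for domains in the Euclidean plane, one exists as soon as the domains are homeomorphic (Theorem 7.2, Corollary 7.3).

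The work since [3] that we know of concerns membership in $\mathcal L$. Backus and Ng [2] prescribe continuous local Lipschitz constants for maps between Riemannian manifolds, and Wójcicki [14] studies the characteristic functions in $\mathcal L(X)$. Recovering a space from an ordered set of functions goes back to Kaplansky [9]. For lattices of Lipschitz functions one recovers a Lipschitz structure [4, 7, 10], and for convex functions an affine structure [1]. Those results do not apply here, since the members of $\mathcal L(A)$ may be discontinuous and cannot in general be added [3, Example 7.5]. Operators preserving local Lipschitz constants are studied in [11], where they are assumed from the outset to be weighted composition operators. We are given neither a point map nor a correspondence between the functions $f$.

The following notions will be used.

**Notations:** Open and closed balls are written $B_r(x)$ and $B_r[x]$. We write $1_E$ for a characteristic function and $|E|$ for Lebesgue measure, and we identify numbers with constant functions. An open set is *regular* if it is the interior of its closure, taken in the ambient domain. An *order isomorphism* is a bijection $\Phi$ with $k\le l\Leftrightarrow\Phi k\le\Phi l$. A *similarity* is a bijection that multiplies all distances by one positive constant. By the Mazur–Ulam theorem, a similarity between normed spaces is affine.

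**Local Lipschitz constants:** For a map $F$ from an open set into a Banach space,
$$\mathrm{Lip}_F(x):=\limsup_{y,z\to x,\ y\ne z}\frac{\|F(y)-F(z)\|}{\|y-z\|}.$$
This function is upper semicontinuous (usc), and $\mathrm{Lip}_{F\circ G}\le(\mathrm{Lip}_F\circ G)\,\mathrm{Lip}_G$ for locally Lipschitz maps. Both $\mathrm{Lip}_{\max\{f,g\}}$ and $\mathrm{Lip}_{\min\{f,g\}}$ are at most $\max\{\mathrm{Lip}_f,\mathrm{Lip}_g\}$.

The least usc majorant of $k$ is $\mathrm{usc}(k)$. A real function $k$ is *topologically robust usc* if $k=\mathrm{usc}(l)$ for some lower semicontinuous (lsc) $l$. It is *robust usc* if $k(x)=\limsup_{y\to x,\,y\notin N}k(y)$ for every $x$ and every Haar null set $N$.

**Weighted length:** For a locally bounded Borel function $k\ge0$ on $A$, put $d_k(x,x'):=\inf_\gamma\int_\gamma k\,ds$, the infimum being over rectifiable paths in $A$ from $x$ to $x'$. For $k=1$ we write $d_A$. If $k$ is usc, the mean value inequality gives
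$$\mathrm{Lip}_F\le k\iff\|F(x)-F(x')\|\le d_k(x,x')\ \text{ for all }x,x'\in A.\tag{1}$$

**Length-conformal maps:** A homeomorphism $H:D\to A$ with inverse $h$ is *length-conformal* if $H$ and $h$ are locally Lipschitz and
$$d_A(Hy,Hz)=d_{\mathrm{Lip}_H}(y,z),\qquad d_D(hx,hx')=d_{\mathrm{Lip}_h}(x,x')$$
for all $y,z\in D$ and $x,x'\in A$. In both identities "$\le$" is automatic. Similarities and conformal diffeomorphisms are examples.

**Setup:** Two cases are treated together:

- (L) $P=\mathcal L(A)$, $Q=\mathcal L(D)$ and $\tau=\infty$;
- (N) $A=X$, $D=Y$, $P=\mathcal L_1(X)$, $Q=\mathcal L_1(Y)$ and $\tau=1$.

We put $T:=[0,\tau]\cap\mathbb R$. In Sections 3–6, $\Phi:P\to Q$ is an order isomorphism. Whatever is proved for $\Phi$ also holds for $\Phi^{-1}$.

The paper is organized as follows. Section 2 shows that length-conformal maps induce order isomorphisms. Section 3 shows that $\Phi$ acts locally. Section 4 introduces the main tool, functions supported on a Cantor set of nested shells, whose values at distant points of one shell are tied together. These are used in Section 5 to compute $\Phi$ on constants, and in Section 6 to prove the main theorems. Section 7 constructs length-conformal maps in Euclidean spaces.

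## 2 Order isomorphisms induced by length-conformal maps

For $A=X$ our first lemma is [3, Theorem 7.6(ii)]. We give a short proof for domains.

**Lemma 2.1.** *If $l:A\to[0,\infty)$ is lsc and locally bounded, then $\mathrm{usc}(l)\in\mathcal L(A)$. In particular, $m1_{\overline V}\in\mathcal L(A)$ whenever $m\ge0$ is continuous and $V\subset A$ is open.*

**Proof.** Fix $x_0\in A$ and let $f:=d_l(x_0,\cdot)$. Then $\mathrm{Lip}_f\le\mathrm{usc}(l)$ by (1). If $B_r[x]\subset A\setminus\{x_0\}$, every path from $x_0$ to $x$ crosses the boundary of this ball, so
$$f(x)\ge\inf_{\|z-x\|=r}f(z)+r\inf_{B_r[x]}l.$$
Letting $r\downarrow0$ gives $\mathrm{Lip}_f(x)\ge l(x)$. By semicontinuity this also holds at $x_0$, and so $\mathrm{Lip}_f\ge\mathrm{usc}(l)$. $\square$

**Lemma 2.2.** *Let $H:D\to A$ and $h=H^{-1}$ be locally Lipschitz, and let $w:=\mathrm{Lip}_H$. The following are equivalent:*

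(i) *$d_A(Hy,Hz)=d_w(y,z)$ for all $y,z\in D$;*

(ii) *for every open $U\subset A$ and every $g:U\to\mathbb R$ with $\mathrm{Lip}_{g\circ H}\le w$ on $h(U)$, we have $\mathrm{Lip}_g\le1$;*

(iii) *condition (ii) holds for $U=A$.*

**Proof.** (i)$\Rightarrow$(ii). Since $w\cdot(\mathrm{Lip}_h\circ H)\ge1$, the function $w$ is locally bounded away from zero. Thus for $y,z$ near a given point of $h(U)$, only paths in $h(U)$ are needed to compute $d_w(y,z)$. For such points, $|g(Hy)-g(Hz)|\le d_w(y,z)=\|Hy-Hz\|$.

(ii)$\Rightarrow$(iii) is trivial. For (iii)$\Rightarrow$(i), take $g:=d_w(y,h(\cdot))$ and use (1). $\square$

**Proposition 2.3.** *Let $H:D\to A$ be length-conformal. Then $\Psi_H(\mathrm{Lip}_f):=\mathrm{Lip}_{f\circ H}$ is a well-defined, positively homogeneous order isomorphism of $\mathcal L(A)$ onto $\mathcal L(D)$, and $\Psi_H(1)=\mathrm{Lip}_H$. For open $U\subset A$, we have $k\le l$ on $U$ if and only if $\Psi_Hk\le\Psi_Hl$ on $h(U)$.*

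**Proof.** Suppose $\mathrm{Lip}_f\le\mathrm{Lip}_g$ on $U$. Let $y\in h(U)$ and $s>\mathrm{Lip}_{g\circ H}(y)$. Then $\mathrm{Lip}_{g\circ H}\le s$ near $y$, so $\mathrm{Lip}_f\le\mathrm{Lip}_g\le s\,\mathrm{Lip}_h$ near $Hy$. Lemma 2.2(ii), applied to $h$ and $(f\circ H)/s$, gives $\mathrm{Lip}_{f\circ H}(y)\le s$. Hence $\mathrm{Lip}_{f\circ H}\le\mathrm{Lip}_{g\circ H}$ on $h(U)$. The converse follows by symmetry.

It remains to compute $\Psi_H(1)$. It equals $\mathrm{Lip}_{x^*\circ H}$ for every $x^*\in X^*$ of norm one. Hence $\Psi_H(1)\le\mathrm{Lip}_H$, and also $\|Hy-Hz\|\le d_{\Psi_H(1)}(y,z)$. Now (1) gives equality. $\square$

## 3 Locality of order isomorphisms

We first describe vanishing on an open set in terms of the order.

For a nonempty $S\subset P$ which is bounded above in $P$, write $k\lhd S$ if $k$ lies below every upper bound of $S$. An usc function $A\to T$ is the infimum of its continuous $T$-valued majorants, and these belong to $P$. Therefore
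$$k\lhd S\iff k\le\mathrm{usc}(\sup S).$$
Call a nonempty $I\subset P$ an *ideal* if $k\lhd S\subset I$ implies $k\in I$. Two ideals $I,J$ *cover* if every $k\in P$ satisfies $k\lhd S$ for some $S\subset I\cup J$. These notions are preserved by $\Phi$.

Let $O(I)$ be the union of all open $V\subset A$ such that $t1_{\overline V}\in I$ for all $0<t<\tau$. For example, if $U$ is open, then
$$Z(U):=\{k\in P:k=0\text{ on }U\}$$
is an ideal and $O(Z(U))=A\setminus\overline U$.

**Lemma 3.1.** *Two ideals $I,J$ cover if and only if $O(I)\cup O(J)$ is dense in $A$. The smallest ideal that covers together with $I$ is $Z(\mathrm{int}\,\overline{O(I)})$.*

**Proof.** Given $k\in P$, choose a continuous $m\in P$ above $k$, and let $S$ consist of the members of $I\cup J$ below $m$. Then $\sup S=m$ on $O(I)\cup O(J)$. Hence
$$k\lhd S\quad\text{whenever }k\text{ vanishes off }\overline{O(I)\cup O(J)}.\tag{2}$$
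This proves that density is sufficient.

Conversely, suppose $I,J$ cover and a nonempty open set $W$ misses $O(I)\cup O(J)$. If for each $t<\tau$ the open sets $V\subset W$ with $t1_{\overline V}\in I$ had dense union in $W$, then each $t1_{\overline W}$ would belong to $I$, giving $W\subset O(I)$. So, after shrinking $W$, there is $0<t<\tau$ such that $t1_{\overline V}\notin I$ for all nonempty open $V\subset W$. Shrinking $W$ again and increasing $t$, we obtain the same for $J$.

Now $t\lhd S_1\cup S_2$ for some bounded nonempty $S_1\subset I$ and $S_2\subset J$. The two closed sets $\{\mathrm{usc}(\sup S_i)\ge t\}$ cover $W$, so one of them contains a nonempty open $V\subset W$. Then $t1_{\overline V}\in I\cup J$, a contradiction.

For the last assertion let $U:=\mathrm{int}\,\overline{O(I)}$. By the first part, $I$ and $Z(U)$ cover. If $I,J$ cover, then $A\setminus U\subset\overline{O(J)}$. So (2), applied to the pair $J,J$, gives $Z(U)\subset J$. $\square$

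The passage from regular open sets to points in the next proof is due to F. and J. Cabello Sánchez; see [5].

**Proposition 3.2.** *There are an inclusion-preserving bijection $\sigma$ between the regular open subsets of $A$ and of $D$, dense sets $A_0\subset A$ and $D_0\subset D$, and a homeomorphism $h:A_0\to D_0$, such that for all regular open $U$, all $x\in A_0$ and all $k,l\in P$,*
$$x\in U\iff hx\in\sigma U,\qquad\quad k\le l\text{ on }U\iff\Phi k\le\Phi l\text{ on }\sigma U.\tag{3}$$

**Proof.** Every regular open $U$ equals $O(Z(A\setminus\overline U))$. By Lemma 3.1, the family of ideals $Z(U)$ with $U$ regular open is therefore defined by the order alone. Since $Z(U)\subset Z(U')$ exactly when $U'\subset U$, the formula $\Phi(Z(U))=Z(\sigma U)$ defines an order isomorphism $\sigma$.

Next, $k\le l$ on $U$ if and only if $k\lhd\{l,l'\}$ for some $l'\in Z(U)$. For the forward implication take $l':=m1_{A\setminus U}$ with $m\in P$ continuous and $m\ge k$. This proves the second equivalence in (3).

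Write $x\sim y$ if $x\in U\Leftrightarrow y\in\sigma U$ for all regular open $U$. Regular open sets form bases, so $\sim$ is the graph of a homeomorphism between subsets $A_0$ and $D_0$. Given a nonempty regular open $U_1$, choose small balls alternately in $A$ and in $D$ to obtain nonempty regular open sets $U_n$ such that
$$\overline{U_{n+1}}\subset U_n,\qquad\overline{\sigma U_{n+1}}\subset\sigma U_n,\qquad\operatorname{diam}U_n\to0,\qquad\operatorname{diam}\sigma U_n\to0,$$
with closures taken in $X$ and $Y$. By completeness these two sequences are neighborhood bases at points $x\in U_1$ and $y\in\sigma U_1$, and $x\sim y$. Thus $A_0$ and $D_0$ are dense. $\square$

We write $H:=h^{-1}:D_0\to A_0$. The objects associated with $\Phi^{-1}$ are $\sigma^{-1}$ and $H$.

## 4 Functions supported on nested shells

A *cone* is a function $\lambda\|\cdot-p\|+c$ with slope $\lambda>0$. A *shell function* on $A$ is a truncation
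$$u=\min\{b,\max\{a,\varphi\}\},\qquad\inf\varphi<a<b,\qquad\{\varphi\le b\}\subset A,$$
where $\varphi$ is a cone or the maximum of two cones. We call $u$ *unit* if the slopes are $1$, and *radial* if $\varphi=\|\cdot-p\|+c$. The *gaps* of a compact set $K\subset(a,b)$ are the components of $[a,b]\setminus K$.

A *fat Cantor set* is a nonempty compact nowhere dense $K\subset\mathbb R$ whose nonempty relatively open subsets all have positive measure. Every measurable set of positive measure contains one. For such $K$, the function $\psi_K(s):=|K\cap(-\infty,s]|$ satisfies $\mathrm{Lip}_{\psi_K}=1_K$. The function $\psi_K(\|x\|)$ on the plane appears in [14, Example 6.5].

**Lemma 4.1.** *Let $u$ be a shell function and let $K\subset(a,b)$ be compact and nowhere dense. Then $u^{-1}(K)$ is nowhere dense. If $f$ is locally Lipschitz on $A$ and $\mathrm{Lip}_f$ vanishes off $u^{-1}(K)$, then $f=\psi\circ u$, where $\psi$ is Lipschitz and constant on each gap. If $u$ is unit, then $\mathrm{Lip}_{\psi\circ u}=\mathrm{Lip}_\psi\circ u$ for every such $\psi$.*

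**Proof.** Fix $p_0$ with $\varphi(p_0)<a$. Along each ray from $p_0$, the convex function $\varphi$ passes from $a$ to $b$ in an increasing bi-Lipschitz manner. Hence $u$ is open on $\{a<u<b\}$, and $u^{-1}(K)$ is nowhere dense.

For $a\le s<s'\le b$, radial projection from $p_0$ maps $\{s<\varphi<s'\}$ openly onto the unit sphere, with intervals as fibres. The sphere is connected because $\dim X\ge2$, so this set is connected. The set $\{\varphi<s'\}$ is convex. The set $A\cap\{\varphi>s\}$ is connected too, since a relatively clopen subset missing $\{s<\varphi<b\}$ would be clopen in $A$.

Thus the preimage of each gap is connected, and $f$ is constant on it. Define $\psi$ by restricting $f$ to one ray from $p_0$. Then $\psi$ is Lipschitz, and $f=\psi\circ u$ on a dense set, hence everywhere.

Let $u$ be unit. Clearly $\mathrm{Lip}_{\psi\circ u}\le\mathrm{Lip}_\psi\circ u$, and both vanish off $u^{-1}(K)$. If $u(x)\in K$, choose $x'$ near $x$ with $\epsilon:=\varphi(x)-\varphi(x')>0$. As we move from $x'$ directly away from the vertex of a cone active at $x'$, the function $\varphi$ increases at unit speed. So $u$ maps a segment in $B_{3\|x-x'\|}[x]$ isometrically onto $[u(x)-\epsilon,u(x)+\epsilon]$. Letting $x'\to x$ gives the reverse inequality. $\square$

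In particular, $t1_K\circ u\in P$ when $u$ is unit, $K\subset(a,b)$ is a fat Cantor set and $t\in T$. Using two different slopes, we get the following.

**Proposition 4.2.** *Let $\theta:T\to[0,\infty)$ satisfy $\theta(0)=0$ and $\theta\circ k\in\mathcal L(A)$ for all $k\in P$. Then $\theta$ is linear.*

**Proof.** Let $t\in T$ and $0<\lambda\le1$. Choose $p\ne q$ with $B_{2r}[p]\subset A$, where $r:=\|p-q\|$. Let $u$ be the truncation of
$$\max\{\|\cdot-p\|-r,\ \lambda(\|\cdot-q\|-r)\}$$
to a small interval $[-\epsilon,\epsilon]$. It equals the first cone near $q$ and the second near $p$. So for every Lipschitz $\psi$,
$$\mathrm{Lip}_{\psi\circ u}(q)=\mathrm{Lip}_\psi(0),\qquad\mathrm{Lip}_{\psi\circ u}(p)=\lambda\,\mathrm{Lip}_\psi(0).$$
Take a fat Cantor set $K\subset(-\epsilon,\epsilon)$ containing $0$, and let $k:=t\,\mathrm{Lip}_{\psi_K\circ u}\in P$. Then $k(q)=t$ and $k(p)=\lambda t$. By Lemma 4.1, $\theta\circ k=\mathrm{Lip}_{\psi\circ u}$ for some Lipschitz $\psi$. Hence $\theta(\lambda t)=\lambda\theta(t)$. $\square$

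Thus some $k\in\mathcal L_1(X)$ has $k^2\notin\mathcal L(X)$, although $k$, and with it $k^2$, is robust usc [3, Proposition 7.1]. The Question following [3, Theorem 7.6] therefore has a negative answer whenever $\dim X\ge2$. For the plane this already follows from [14, Example 5.4].

We now transport shell functions by $\Phi$. Since $h$ is only densely defined, we need a substitute for the preservation of connectedness.

**Lemma 4.3.** *Let $k\in P$ vanish on a domain $W\subset A$, and let $\Phi k=\mathrm{Lip}_g$. Then $g\circ h$ is constant on $W\cap A_0$.*

**Proof.** As $W$ is connected and $A_0$ is dense, it suffices to compare distinct points $x,x'\in A_0\cap B_\epsilon(z)$, where $B_{4\epsilon}(z)\subset W$. Let $p$ be their midpoint and $r:=\|x-p\|$. Let $u$ be the truncation of $\|\cdot-p\|$ to $[r/2,2r]$. Choose a fat Cantor set $K\subset(r/2,2r)$ containing $r$, put $m:=1_K\circ u$, and write $\Phi m=\mathrm{Lip}_{g_1}$.

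Suppose $(g_1-g)(hx)<c<(g_1-g)(hx')$. Put
$$g_2:=\max\{g_1,g+c\},\qquad l:=\Phi^{-1}(\mathrm{Lip}_{g_2}).$$
Since $\mathrm{Lip}_{g_2}\le\max\{\Phi m,\Phi k\}$ and $\lhd$ is preserved, $l\le\max\{m,k\}$. By Lemma 4.1 in the domain $W$, the restriction of $l$ to $W$ is a function of $u$. Hence $l(x)=l(x')$. However, $g_2=g+c$ near $hx$ and $g_2=g_1$ near $hx'$. By (3), $l(x)=k(x)=0$ and $l(x')=m(x')=1$, a contradiction.

By symmetry, $(g_1-g)(hx)=(g_1-g)(hx')$. The same argument with $k=0$ and $g=0$ gives $g_1(hx)=g_1(hx')$. Therefore $g(hx)=g(hx')$. $\square$

**Lemma 4.4.** *Let $u$ be a unit shell function.*

(i) *The function $u\circ H$ extends to a continuous surjection $\hat u:D\to[a,b]$.*

(ii) *Let $K\subset(a,b)$ be compact and nowhere dense, and let $\Phi k=\mathrm{Lip}_g$. Then $k$ vanishes off $u^{-1}(K)$ if and only if $g=\psi\circ\hat u$ with $\psi$ continuous and constant on each gap.*

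**Proof.** (i) Suppose the lower and upper limits of $u\circ H$ at some $y\in D$ differ, and let $J$ be the open interval between them. Choose a fat Cantor set $K\subset J$ and write $\Phi(1_K\circ u)=\mathrm{Lip}_g$. By Lemma 4.3, $g$ is constant on $h(A_0\cap u^{-1}(I))$ for each gap $I$. These sets have dense union and $g$ is not constant, so for some gap $I$ the constant differs from $g(y)$. Hence there is an open ball $V$ about $y$ such that $u\circ H$ omits $I$ on $V\cap D_0$.

It follows that the open set $\sigma^{-1}V$ misses $u^{-1}(I)$. Every gap meets $J$, so we may choose a fat Cantor set $K'\subset I\cap J$. Let $f:=\psi_{K'}\circ u$. By (3), $\Phi(\mathrm{Lip}_f)$ vanishes on $V$. By Lemma 4.3 for $\Phi^{-1}$, the function $f\circ H$ is constant on $V\cap D_0$. This is impossible, because $u\circ H$ takes values there on both sides of $K'$.

So the continuous extension exists. It is onto because $D$ is connected and $u$ takes each of the values $a,b$ on a nonempty open set.

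(ii) If $g=\psi\circ\hat u$ and $U$ is an open ball in the preimage of a gap, then $g$ is constant on $\sigma U$. So $k=0$ on $U$ by (3).

Conversely, let $k$ vanish off $u^{-1}(K)$. By Lemma 4.3 and continuity, there is a function $\psi$ on $[a,b]\setminus K$, constant on each gap, with $g=\psi\circ\hat u$ off $\hat u^{-1}(K)$. The closed set $\hat u^{-1}(K)$ is nowhere dense, since it misses the dense set $h(A_0\setminus u^{-1}(K))$.

Let $s\in K$. The closures of $\{\hat u<s\}$ and $\{\hat u>s\}$ cover the connected set $D$, so they share a point $y_s$. Each small ball about $y_s$ is mapped by $\hat u$ onto an interval with $s$ in its interior. Hence $\psi$ has the limit $g(y_s)$ at $s$. Thus $\psi$ extends continuously to $[a,b]$, and $g=\psi\circ\hat u$ everywhere. $\square$

## 5 The images of the constant functions

Let $u$ be a unit shell function. For a finite nonatomic measure $\nu\ge0$ on $[a,b]$, let $\Lambda_u(\nu)$ be the local Lipschitz-constant function, possibly infinite, of
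$$y\mapsto\nu([a,\hat u(y)]).$$
It increases with $\nu$. We identify integrable functions with the measures they define.

**Lemma 5.1.** *For each $0\le t<\tau$ there is an integrable $\beta_{u,t}\ge0$ on $[a,b]$ such that:*

(i) *$\Lambda_u(\nu)\le\Phi t$ if and only if $\nu\le\beta_{u,t}$;*

(ii) *$\Phi(t1_K\circ u)=\Lambda_u(\beta_{u,t}1_K)$ for every fat Cantor set $K\subset(a,b)$;*

(iii) *$\beta_{u,t}<\beta_{u,t'}$ almost everywhere when $t<t'<\tau$.*

**Proof.** Let $\mathcal F$ be the set of continuous $\psi$ on $[a,b]$ with $\mathrm{Lip}_{\psi\circ\hat u}\le\Phi t$. For $s\le s'$ put
$$M(s,s'):=\sup\Big\{\sum_{i=1}^n|\psi_i(s_i)-\psi_i(s_{i-1})|:\ s=s_0\le\dots\le s_n=s',\ \psi_i\in\mathcal F\Big\}.$$
This is additive over adjacent intervals. If $\hat u(y)=s$ and $\hat u(z)=s'$, any path from $y$ to $z$ splits into consecutive subpaths joining the levels $s_{i-1}$ and $s_i$ of $\hat u$. By (1), $M(s,s')\le d_{\Phi t}(y,z)$.

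So $M(a,\cdot)$ is finite and nondecreasing, and $\mathrm{Lip}_{M(a,\hat u)}\le\Phi t$. Its range is an interval, because $M(a,\hat u)$ is continuous on the connected set $D$. Hence it is the distribution function of a finite nonatomic measure $\mu$. We have $\Lambda_u(\mu)\le\Phi t$, and $\mu$ dominates the increments of every $\psi\in\mathcal F$. This gives (i) with $\mu$ in place of $\beta_{u,t}$.

For compact nowhere dense $K\subset(a,b)$, let $l:=\Phi^{-1}\Lambda_u(\mu|_K)$. Then $l\le t$, and Lemma 4.4(ii) gives $l\le t1_K\circ u$. If $|K|=0$, Lemma 4.1 forces $l=0$, so $\mu(K)=0$. Thus $\mu$ has a density $\beta_{u,t}$.

If $K$ is a fat Cantor set, the bound on $l$ is the inequality "$\ge$" in (ii). For the other inequality, use Lemma 4.4(ii) to write $\Phi(t1_K\circ u)=\mathrm{Lip}_{\psi\circ\hat u}$ with $\psi$ constant on each gap. As $\psi\in\mathcal F$, it is absolutely continuous with $|\psi'|\le\beta_{u,t}1_K$. This proves (ii).

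By (i), $\beta_{u,t}\le\beta_{u,t'}$. If equality held on a set of positive measure, it would hold on a fat Cantor set, and (ii) would contradict the injectivity of $\Phi$. $\square$

**Lemma 5.2.** *There is a strictly increasing $\theta:[0,\tau)\to[0,\infty)$, with $\theta(0)=0$, such that $\beta_{u,t}=\theta(t)$ almost everywhere for every radial $u$.*

**Proof.** Fix $t$. Suppose that unit shell functions $u,v$ agree on an open ball $W$, on which both lie strictly between their truncation levels. We claim that
$$\beta_{u,t}=\beta_{v,t}\quad\text{almost everywhere on }u(W).\tag{4}$$
Take $t<t'<\tau$ and a fat Cantor set $K\subset u(W)$, and let $\nu:=\min\{\beta_{u,t},\beta_{v,t'}\}1_K$. Since $\Lambda_v(\nu)\le\Phi t'$, we may define $l:=\Phi^{-1}\Lambda_v(\nu)$. On $\sigma W$ we have $\hat u=\hat v$, and so $\Lambda_v(\nu)=\Lambda_u(\nu)\le\Phi t$ there. Thus $l\le t$ on $W$.

By Lemmas 4.4 and 4.1, $l$ is a function of $v$ that vanishes off $v^{-1}(K)$. As $K\subset v(W)$, it follows that $l\le t$ everywhere. Hence $\nu\le\beta_{v,t}$, and Lemma 5.1(iii) gives $\beta_{u,t}\le\beta_{v,t}$ almost everywhere on $K$. Since $K$ is arbitrary, symmetry yields (4).

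Let $R(p):=\operatorname{dist}(p,X\setminus A)\in(0,\infty]$. By (4), the densities belonging to the truncations of $\|\cdot-p\|$ combine into one function $\beta_p$ on $(0,R(p))$. For distinct $p,q\in A$, consider the open set
$$\Omega:=\{(s,s')\in(0,R(p))\times(0,R(q)):\ |s-s'|<\|p-q\|<s+s'\}.$$
For $(s,s')\in\Omega$, the truncation of $\max\{\|\cdot-p\|-s,\ \|\cdot-q\|-s'\}$ to a small interval $[-\epsilon,\epsilon]$ is a unit shell function. With $e:=(q-p)/\|q-p\|$, it equals the first cone near $p+se$ and the second near $q-s'e$. It vanishes at both points.

Adding a constant to a shell function merely translates its density. So (4) gives $\beta_p(s+\xi)=\beta_q(s'+\xi)$ for almost all small $\xi$. By Fubini's theorem, $\beta_p(s)=\beta_q(s')$ for almost all $(s,s')\in\Omega$.

Given $s\in(0,R(p))$, we have $(s,s)\in\Omega$ for all $q\ne p$ close to $p$. Then $\beta_p$ and $\beta_q$ equal one and the same constant almost everywhere near $s$. Hence each $\beta_p$ is almost everywhere constant, and its value is locally independent of $p$. As $A$ is connected, the value is a number $\theta(t)$ independent of $p$. Finally, $\Phi0=0$ gives $\theta(0)=0$, and Lemma 5.1(iii) gives strict monotonicity. $\square$

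**Proposition 5.3.** *The maps $H$ and $h$ extend to mutually inverse locally Lipschitz maps between $D$ and $A$. With $w:=\mathrm{Lip}_H$ we have $\Phi t=\theta(t)w$ for $0\le t<\tau$. Moreover, for every open $U\subset A$,*
$$k\le l\text{ on }U\iff\Phi k\le\Phi l\text{ on }h(U).\tag{5}$$

**Proof.** Fix $0<t<\tau$. For radial $u$ we have $\theta(t)\mathrm{Lip}_{\hat u}\le\Phi t$. Apply this to truncations of $\|\cdot-Hy\|$, letting $a\downarrow0$ and $b\uparrow R(Hy)$. We obtain
$$\theta(t)\min\{\|Hy-Hz\|,R(Hy)\}\le d_{\Phi t}(y,z)\qquad(y,z\in D_0).\tag{6}$$
In case (N) we have $R=\infty$, so $H$ extends to a locally Lipschitz map $Y\to X$.

In case (L), we claim that $(Hy_n)$ has a cluster point in $A$ whenever $y_n\in D_0$ and $y_n\to y_0\in D$. Otherwise, after passing to a subsequence, the points $x_n:=Hy_n$ are distinct and form a closed discrete subset of $A$. Choose a continuous $k\ge0$ with $k(x_n)>(\Phi^{-1}n)(x_n)$ for all $n$. Then $k\ge\Phi^{-1}n$ near $x_n$, so $\Phi k(y_n)\ge n$ by (3). This contradicts the local boundedness of $\Phi k$.

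The claim shows that $R\circ H$ is bounded away from zero near $y_0$. By (6), $H$ is Lipschitz on the part of $D_0$ near $y_0$, and by the claim its limit at $y_0$ lies in $A$.

In both cases $h$ extends in the same way, and the extensions are mutually inverse by density. For regular open $U$, the regular open sets $\sigma U$ and $h(U)$ have the same trace on $D_0$, so they coincide. Writing an open set as a union of balls gives (5).

Now (6) gives $\theta(t)w\le\Phi t$. For the converse let $u$ be radial and $l:=\Phi^{-1}(\theta(t)\mathrm{Lip}_{u\circ H})$. By Lemma 5.1(ii), $l\ge t1_K\circ u$ for every fat Cantor set $K\subset(a,b)$. So $l\ge t$ on $U:=\{a<u<b\}$. By (5),
$$\Phi t\le\theta(t)\mathrm{Lip}_{u\circ H}\le\theta(t)w\quad\text{on }h(U).$$
Such sets $U$ cover $A$. $\square$

## 6 Characterization of order isomorphisms

The remaining geometric step uses shells that are round on one side and arbitrary on the other.

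**Proposition 6.1.** *The homeomorphism $H$ is length-conformal.*

**Proof.** By Lemma 2.2 and symmetry, it suffices to show that $\mathrm{Lip}_{g\circ H}\le w$ implies $\mathrm{Lip}_g\le1$. Suppose this fails for some $g$. After a translation, there are a unit vector $e$ and $r>0$ with $B_{7r}(0)\subset A$ and $g(re)-g(0)>r$. Adding a constant to $g$, we find $0<\delta<r$ such that
$$g\le0\text{ on }B_\delta[0],\qquad g\ge\rho:=r+\delta\text{ on }B_{2\delta}[re].$$
Let $q:=-2\delta e$. Let $u$ and $G$ be the truncations to $[0,\rho]$ of
$$\|\cdot-q\|-\delta\qquad\text{and}\qquad\min\big\{\|\cdot-q\|-\delta,\ \max\{g,\|\cdot\|-\delta\}\big\},$$
respectively. Then $u$ is radial and $\mathrm{Lip}_{G\circ H}\le w$. Direct substitution shows:

(a) $G=u$ on the open set $N:=\{z\in A:\|z-q\|<\|z\|\}$, which contains $\xi e$ whenever $-6r\le\xi\le-3\delta$;

(b) $G(\xi e)=0$ for $-3\delta\le\xi\le0$, and $G(\xi e)=\rho$ for $r\le\xi\le6r$;

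(c) $G(z)=\rho$ when $\|z\|\ge5r$.

Thus along the line $\mathbb Re$, the function $G$ falls from $\rho$ to $0$ at unit speed, and then returns to $\rho$ within the shorter distance $r$.

Let $\nu$ be the image of Lebesgue measure on $[0,r]$ under $\xi\mapsto G(\xi e)$, and fix $\kappa\in(r/\rho,1)$. As $\nu$ has mass $r$, the density of its absolutely continuous part is at most $\kappa$ on a subset of $(0,\rho)$ of positive measure. Discarding a null set that carries the singular part, we find a fat Cantor set $K\subset(0,\rho)$ with
$$\nu(E)\le\kappa|E|\quad\text{for all Borel }E\subset K.\tag{7}$$

Fix $0<t<\tau$. Since $\theta(t)\mathrm{Lip}_{\psi_K\circ G\circ H}\le\theta(t)w=\Phi t$, there is a function $f$ with
$$\Phi(\mathrm{Lip}_f)=\theta(t)\mathrm{Lip}_{\psi_K\circ G\circ H},\qquad\mathrm{Lip}_f\le t.$$
By (5), $f$ is locally constant off $G^{-1}(K)$. By (5), (a) and Lemma 5.1(ii), $\mathrm{Lip}_f=t1_K\circ u$ on $N$.

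For $0\le s\le\rho$ put $z_s:=q-(\delta+s)e$ and $\psi(s):=f(z_s)$. Fix $s_0\in K$. Consider the points $q+(\delta+s)v$, with $s$ near $s_0$ and $v$ in a small connected neighborhood of $-e$ in the unit sphere. They form a neighborhood of $z_{s_0}$ in $N$. On it $f$ is independent of $v$ when $s\notin K$, and hence for all $s$ by continuity. So $f=\psi\circ u$ near $z_{s_0}$, and
$$\mathrm{Lip}_\psi(s_0)\ge\mathrm{Lip}_f(z_{s_0})=t.\tag{8}$$

We now show that $\psi$ is $\kappa t$-Lipschitz, contradicting (8). Let $s<s'$ lie in $(0,\rho)\setminus K$, and put $K':=K\cap[s,s']$. The sets
$$O_1:=\{G\notin K\setminus K'\},\qquad O_2:=\{G\notin K'\},$$
taken in $B_{7r}(0)$, form an open cover of this ball, and $f$ is locally constant on $O_1\cap O_2$. The ball is simply connected. By the monodromy principle, there is a function $F$ on it such that $F-f$ is locally constant on $O_1$ and $F$ is locally constant on $O_2$.

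By (c), the connected set $\{5r<\|z\|<7r\}$ lies in $O_2$, so $F(-6re)=F(6re)$. Since $F$ is locally Lipschitz, (a) and (b) give
$$0=\int_{-6r}^{6r}1_{K'}(G(\xi e))\frac{d}{d\xi}f(\xi e)\,d\xi=\psi(s)-\psi(s')+\int_0^r1_{K'}(G(\xi e))\frac{d}{d\xi}f(\xi e)\,d\xi.$$
By (7), $|\psi(s')-\psi(s)|\le t\nu(K')\le\kappa t(s'-s)$. As $K$ is nowhere dense, $\psi$ is $\kappa t$-Lipschitz. $\square$

We can now prove the two main results together.

**Theorem 6.2.** *Let $A$ and $D$ be domains in real Banach spaces of dimension at least two. A map $\Phi:\mathcal L(A)\to\mathcal L(D)$ is an order isomorphism if and only if there are $c>0$ and a length-conformal homeomorphism $H:D\to A$ such that*
$$\Phi(\mathrm{Lip}_f)=c\,\mathrm{Lip}_{f\circ H}\quad\text{for every locally Lipschitz }f:A\to\mathbb R.$$
*Every such pair $c,H$ occurs.*

**Theorem 6.3.** *Let $X$ and $Y$ be real Banach spaces of dimension at least two. A map $\Phi:\mathcal L_1(X)\to\mathcal L_1(Y)$ is an order isomorphism if and only if there are $x_0\in X$, $\lambda>0$ and a surjective linear isometry $S:Y\to X$ such that*
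$$(\Phi k)(y)=k(x_0+\lambda Sy)\quad\text{for all }k\in\mathcal L_1(X),\ y\in Y.$$
*In particular, $\mathcal L_1(X)$ and $\mathcal L_1(Y)$ are order isomorphic if and only if $X$ and $Y$ are linearly isometric.*

**Proof of Theorems 6.2 and 6.3.** Sufficiency follows from Proposition 2.3 in case (L), and is immediate in case (N). For necessity, let $H,w,\theta$ be as in Section 5.

Each constant $t\in(0,\tau)$ is the supremum in $P$ of the smaller constants, and each $t\in[0,\tau)$ is the infimum of the larger ones. The map $\Phi$ preserves suprema and infima, and all nonnegative multiples of $w>0$ belong to $\mathcal L(D)$. Since $\Phi t=\theta(t)w$, it follows that $\theta$ is continuous. In case (L), $\theta$ is unbounded, because the constants have no upper bound in $P$. In case (N), put $\theta(1):=\sup_{t<1}\theta(t)$. Preservation of suprema then gives
$$\theta(1)w=\Phi1=1.\tag{9}$$

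By Propositions 6.1 and 2.3 we may define $\Theta:=\Psi_H^{-1}\Phi:P\to\mathcal L(A)$. It sends each constant $t\in T$ to the constant $\theta(t)$, and every $\Theta k$ takes its values in $\theta(T)$. By (5) and Proposition 2.3, for $t\in T$ and $x\in A$,
$$k\le t\text{ near }x\iff\Theta k\le\theta(t)\text{ near }x.$$
Taking the infimum over such $t$ and using upper semicontinuity, we get $\Theta k=\theta\circ k$. By Proposition 4.2, $\theta(t)=ct$ for some $c>0$. Thus $\Phi=c\Psi_H$ on $P$, which proves Theorem 6.2.

In case (N), (9) says that $w=1/c$. Length-conformality now reads $\|Hy-Hz\|=\|y-z\|/c$. So $H$ is a similarity, hence affine, and $\Phi(\mathrm{Lip}_f)=c\,\mathrm{Lip}_{f\circ H}=\mathrm{Lip}_f\circ H$. $\square$

**Corollary 6.4.** *Let $\dim X\ge2$ and $\dim Y\ge2$.*

(i) *Two equivalent norms on $X$ have the same set of local Lipschitz-constant functions if and only if they are proportional.*

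(ii) *If $\mathcal L(A)$ and $\mathcal L(D)$ are order isomorphic, then the ultrapowers $X_{\mathcal U}$ and $Y_{\mathcal U}$ are linearly isometric for every free ultrafilter $\mathcal U$ on $\mathbb N$. If moreover $X$ is finite dimensional, then $X$ and $Y$ are linearly isometric.*

**Proof.** (i) If the two sets agree, Theorem 6.3 applied to the identity gives a similarity $H$ between the two norms with $k\circ H=k$ for all $k\in\mathcal L_1(X)$. These functions separate points, so $H$ is the identity. The converse is clear.

(ii) Let $H$ be given by Theorem 6.2. The usc function $w=\mathrm{Lip}_H$ has a point of continuity $y_0$. By length-conformality, $\|Hy-Hz\|/\|y-z\|\to w(y_0)$ as $y,z\to y_0$ with $y\ne z$. Hence
$$(y_n)_{\mathcal U}\mapsto\big(n\,[H(y_0+y_n/n)-Hy_0]/w(y_0)\big)_{\mathcal U}$$
is a well-defined isometry fixing $0$. It is onto because $H^{-1}$ is Lipschitz near $Hy_0$, and so it is linear by the Mazur–Ulam theorem. $\square$

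**Example 6.5.** Theorem 6.3 fails on the line. There $\mathcal L_1(\mathbb R)$ consists of all robust usc functions with values in $[0,1]$ [3, Theorem 7.6(i)]. So squaring, and composition with $x\mapsto x^3$, are order automorphisms.

**Question.** Does Theorem 6.3 hold for the smaller set of those $k\in\mathcal L_1(X)$ for which $k(x)B_{X^*}$ is a Clarke subdifferential, $B_{X^*}$ being the dual unit ball? Our proof does not decide this, since the functions $1_K\circ u$ need not belong to that set.

## 7 Length-conformal maps in Euclidean spaces

Here $A$ and $D$ are domains in Euclidean $\mathbb R^n$, $n\ge2$. We show that 'length-conformal' cannot be replaced by 'conformal' in Theorem 6.2. The construction combines three familiar devices: slow logarithmic twisting [8], control of a length metric by a thin network of paths [6, 13], and successive modifications along segments which are afterwards left untouched [2].

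Fix a $C^1$ diffeomorphism $H_0:D\to A$ and a continuous $L:D\to(1,\infty)$ exceeding both $\|\nabla H_0\|$ and $\|(\nabla H_0)^{-1}\|$. Call a $C^1$ diffeomorphism $F:D\to A$ *admissible* if $\|\nabla F\|<L$ and $\|(\nabla F)^{-1}\|<L$ on $D$.

**Lemma 7.1.** *Let $F$ be admissible, $y_0\in D$, $\|e\|=1$ and $0<\eta<1$. For all sufficiently small $r>0$ there is an admissible $\tilde F$ that equals $F$ outside a compact subset of $B_r(y_0)$, and that is a similarity of ratio $\|\nabla F(y_0)e\|$ near the segment $y_0+(1-\eta)r[-e,e]$.*

**Proof.** Let $M:=\nabla F(y_0)$, and let $\mathcal O$ be the open set of invertible matrices $N$ with $\|N\|,\|N^{-1}\|<L(y_0)$. In suitable orthonormal bases of the source and the target, with $e$ first in the source,
$$M=\begin{pmatrix}\alpha&v^{\mathsf T}\\0&S\end{pmatrix},\qquad\alpha=\|Me\|,$$
where $S$ is symmetric and positive definite. When $v$ is replaced by $sv$, the norms of the matrix and of its inverse are even convex functions of $s$. So we can shrink $v$ to $0$ within $\mathcal O$, and then move $S$ linearly to $\alpha I$. After reparametrizing, we have a smooth path $(M_\lambda)_{0\le\lambda\le1}$ in $\mathcal O$ with $M_0=M$, $M_\lambda e=Me$, and $M_1$ a similarity.

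Let $\Sigma:=(1-\eta)[-e,e]$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ near $-\infty$ and to $0$ on $[\log(\eta/2),\infty)$. Put
$$\Xi(y):=M_{\lambda(y)}y,\qquad\lambda(y):=\zeta(\log\operatorname{dist}(y,\Sigma)),$$
with $\lambda=1$ on $\Sigma$. This map is $C^1$. As $\frac{d}{d\lambda}M_\lambda$ annihilates $e$, we have $\|\frac{d}{d\lambda}M_\lambda y\|\le C\operatorname{dist}(y,\Sigma)$ with $C$ independent of $\zeta$. Hence $\|\nabla\Xi(y)-M_{\lambda(y)}\|\le C\|\zeta'\|_\infty$. Taking $\|\zeta'\|_\infty$ small keeps $\nabla\Xi$ in a compact subset of $\mathcal O$.

Let $\chi$ be smooth, equal to $0$ near $\Sigma$ and to $1$ outside a compact subset of $B_1(0)$. Define
$$\tilde F(y_0+y):=F(y_0)+r\,\Xi(y/r)+\chi(y/r)\big(F(y_0+y)-F(y_0)-My\big).$$
The derivative of the last term tends to zero uniformly on $B_r(0)$ as $r\downarrow0$. So for small $r$, the map $\tilde F$ satisfies the required derivative bounds. It is a local diffeomorphism whose Jacobian has constant sign, and it agrees with $F$ near the boundary of $B_r(y_0)$. Counting preimages by the degree shows that it maps this ball bijectively onto $F(B_r(y_0))$. Thus $\tilde F$ is admissible. $\square$

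**Theorem 7.2.** *Let $H_0:D\to A$ be a $C^1$ diffeomorphism between domains in Euclidean $\mathbb R^n$, $n\ge2$, and let $\epsilon>0$. Then there is a length-conformal $H:D\to A$ with $\|H-H_0\|\le\epsilon$ on $D$ and $|\{H\ne H_0\}|\le\epsilon$.*

**Proof.** List the nondegenerate segments with rational endpoints contained in $D$, and those contained in $A$, in one sequence in which each occurs infinitely often. Each entry is labelled by the domain it comes from.

We construct admissible maps $H_j$ and compact sets $\emptyset=E_0\subset E_1\subset\dots\subset D$ such that $H_j=H_{j-1}$ on $E_{j-1}$, and $H_j$ agrees with a similarity near each point of $E_j$. Let $\gamma_j$ be the $j$-th segment if it comes from $D$, and its preimage under $H_{j-1}$ if it comes from $A$. We also construct a path $\tilde\gamma_j$ with the same endpoints such that, with $\ell$ denoting length,
$$\ell(\tilde\gamma_j)\le\ell(\gamma_j)+\frac1j,\qquad\ell(H_j\tilde\gamma_j)\le\ell(H_{j-1}\gamma_j)+\frac1j,\qquad\int_{\tilde\gamma_j\setminus\operatorname{int}E_j}L^2\,ds\le\frac1j.\tag{10}$$

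At step $j$, fix a compact neighborhood of the $C^1$ arc $\gamma_j$ in $D$, and a small $\eta>0$. By Vitali's covering theorem, finitely many disjoint closed balls $B_{r_i}[y_i]$, centered on $\gamma_j$, cover $\gamma_j\setminus E_{j-1}$ up to length $\eta$. We take them inside the fixed neighborhood, missing $E_{j-1}$ and the endpoints of $\gamma_j$. Let $e_i$ be the unit tangent at $y_i$. The radii can be taken so small that:

- Lemma 7.1 applies to $H_{j-1}$, $y_i$, $e_i$, $\eta$ and $r_i$;
- $\gamma_j$ meets the $i$-th ball in one arc, whose ends are within $\eta r_i$ of $y_i\pm r_ie_i$;
- $H_{j-1}$ multiplies the length of that arc by at least $(1-\eta)\|\nabla H_{j-1}(y_i)e_i\|$.

Apply Lemma 7.1 in each ball to obtain $H_j$. Form $\tilde\gamma_j$ by replacing the $i$-th arc with $\Sigma_i:=y_i+(1-\eta)r_i[-e_i,e_i]$ and two connecting segments, each of length at most $2\eta r_i$. Let $E_j$ be a small compact neighborhood of $E_{j-1}\cup\bigcup_i\Sigma_i$.

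The segment $\Sigma_i$ is no longer than the arc it replaces, and $H_j\Sigma_i$ is no longer than the image of that arc under $H_{j-1}$. The connecting segments and the uncovered part of $\gamma_j\setminus E_{j-1}$ have total length at most $\eta(2\ell(\gamma_j)+1)$. So (10) holds when $\eta$ is small.

The balls have the same images under $H_j$ as under $H_{j-1}$, and $\sum_i2r_i\le\ell(\gamma_j)$. Since $n\ge2$, by taking the radii small we may also require that $|\{H_j\ne H_{j-1}\}|\le2^{-j}\epsilon$, that
$$\|H_jy-H_{j-1}y\|\le2^{-j}\min\{\epsilon,\tfrac12\operatorname{dist}(H_0y,\mathbb R^n\setminus A)\}\qquad(y\in D),$$
and that the analogous estimate holds for the inverses. Then $H_j$ and $H_j^{-1}$ converge uniformly to mutually inverse maps $H:D\to A$ and $h:A\to D$. We have $\mathrm{Lip}_H\le L$ and $\mathrm{Lip}_h\circ H\le L$, and $H$ is as close to $H_0$ as required.

On $\operatorname{int}E_j$, the map $H$ equals $H_j$ and is locally a similarity. Hence (10) gives
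$$\int_{\tilde\gamma_j}\mathrm{Lip}_H\,ds\le\ell(H_{j-1}\gamma_j)+\frac2j,\qquad\int_{H\tilde\gamma_j}\mathrm{Lip}_h\,ds\le\ell(\gamma_j)+\frac2j.$$
Let $j\to\infty$ along the occurrences of a rational segment $[x,x']\subset A$. The endpoints of $\gamma_j$ tend to $hx$ and $hx'$, so the first inequality gives $d_{\mathrm{Lip}_H}(hx,hx')\le\|x-x'\|$. Likewise the second gives $d_{\mathrm{Lip}_h}(Hy,Hz)\le\|y-z\|$ for every rational segment $[y,z]\subset D$. Approximating paths by rational polygons shows that $H$ is length-conformal. $\square$

**Corollary 7.3.** *Let $A$ and $D$ be domains in Euclidean $\mathbb R^n$, $n\ge2$. If they are diffeomorphic, then $\mathcal L(A)$ and $\mathcal L(D)$ are order isomorphic. For $n=2$ or $3$, these sets are order isomorphic if and only if $A$ and $D$ are homeomorphic.*

**Proof.** Combine Theorems 6.2 and 7.2 with the fact that homeomorphic smooth manifolds of dimension at most three are diffeomorphic [12]. $\square$
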